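\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\operatorname{E}}
\newcommand{\lam}{\bm\lambda}
\newcommand{\Lam}{\bm\Lambda}
\newcommand{\lamstar}{\widehat{\bm\lambda}^*}
\newcommand{\Lamstar}{\widehat{\bm\Lambda}^*}

\title{A Short Proof of Exact Consensus for Empirical Likelihood\\ over Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical likelihood can be computed over a connected network by giving each node its own Lagrange multiplier and penalizing the differences between neighbours. The main theorem of Du and Wang (2024) says that, for a large enough penalty, all these multipliers equal the pooled multiplier with probability tending to one, so that the distributed statistic is asymptotically chi-squared. This article derives the theorem from one elementary deterministic criterion, which yields both of their penalty rates and puts no restriction on the number of nodes. At the true parameter we use exactly their assumptions and remove a logarithmic factor from their rate. At other parameters their proof tacitly uses regularity of the estimating function, and we show that the statement is false without it. For a fixed parameter, it suffices that the first moment is finite and the pooled multiplier is well defined. Near the true parameter, continuity in probability, bounded second moments and a Lipschitz mean suffice.
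\end{abstract}

\section{Introduction}

Many large datasets are held in pieces by machines that can communicate only with their neighbours. Empirical likelihood \citep{owen1988,owen1990,qin1994} is attractive for such data because it gives confidence regions without a variance estimate. Its Lagrange multiplier, however, depends on all the observations and has no closed form. \citet{zhou2023} developed a distributed version of empirical likelihood, and \citet{du2024} treated networks with no central machine. In the latter method, each of $K$ nodes holds $n$ observations and its own multiplier, and a fused lasso penalty with tuning parameter $\eta_n$ ties neighbouring multipliers together.

The method rests on Theorem 2.1 of \citet{du2024}. With $N=Kn$, it states that the penalized multipliers all equal the pooled one with probability tending to one if $\eta_n/N^2\to\infty$. It also states that $\eta_n/(K\sqrt{n\log K})\to\infty$ is enough within distance $O(N^{-1/2})$ of the true parameter. The chi-squared limit is a consequence. Their proof compares the local multipliers with their average by the mean value theorem. This requires a gradient bound over a whole region, although the gradient is unbounded near the boundary of the domain. The domain is therefore split in two for each rate. Of the four resulting cases, one calls for moving a multiplier into a smaller domain, and another for deleting observations and solving a second empirical likelihood problem.

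Exactness of such penalties is a known principle in optimization. \citet{hallac2015} note that the network lasso reaches consensus at a finite tuning parameter. \citet[Theorem 1]{benameur2013} characterize the threshold by a dual norm of the local gradients at the pooled minimizer. \citet[Theorem 1]{peng2020} bound it through the incidence matrix for strongly convex losses, and \citet{wang2025} uses Hoffman's bound for a related penalty. These results leave the size of the gradients to be determined. For empirical likelihood, the gradients have random denominators that depend on the whole sample and may be close to zero.

In this article, we bound the gradients by the likelihood ratio statistic itself. A local gradient at the pooled multiplier is a weighted sum of the local estimating functions. The Euclidean distance from the weights to the all-ones vector is at most $\min(N,1+R)$, where $R$ is the pooled statistic. The two entries of this minimum give the two rates. The argument needs no partition of the domain of the penalized problem, no uniform gradient bound, no maximal inequality over nodes or observations, and no asymptotic expansion of the multiplier.

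The ingredients have precedents. Working with the gradients at the pooled minimizer is the idea of the criteria of \citet{benameur2013} and \citet{peng2020}. We use it with only the triangle inequality along a path, which \citet{du2024} also use. The bound on the weights is an explicit form, for the logarithmic divergence, of the upper bound in Lemma 13 of \citet{duchi2021}. Our contribution is to combine them into a criterion from which the theorem follows directly. The proof of the consensus theorem is self-contained. The chi-squared limit then follows, as it does in \citet{du2024}, from the classical theorem for a single sample.

Section \ref{sec:main} states the assumptions and results, and Section \ref{sec:disc} comments on their scope. All proofs are in the Appendix.

\section{Methodology and Asymptotic Properties}\label{sec:main}

Node $i\in\{1,\ldots,K\}$ holds $\bm X_{i,1},\ldots,\bm X_{i,n}$, and the $N=Kn$ observations are independent copies of $\bm X$. The number $K\ge2$ and the edge set $\mathcal E$ of the undirected network may depend on $n$ in any way. An estimating function $\bm g$ with values in $\mathbb R^r$, $r$ fixed, satisfies $\E\bm g(\bm X;\bm\theta_0)=\bm 0$ at the true parameter $\bm\theta_0\in\mathbb R^p$. Norms are Euclidean, limits are taken as $n\to\infty$, and $\log x=-\infty$ for $x\le0$.

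For a given $\bm\theta$, write $\bm g_{ij}=\bm g(\bm X_{i,j};\bm\theta)$ and define the convex functions
\[
\ell_i(\lam)=-2\sum_{j=1}^n\log(1+\lam^\top\bm g_{ij}),
\qquad
\ell(\lam)=\sum_{i=1}^K\ell_i(\lam).
\]
The pooled multiplier and the pooled log-likelihood ratio statistic are
\[
\lamstar=\arg\min_{\lam}\ell(\lam),\qquad R=-\ell(\lamstar).
\]
For $\Lam=(\lam_1,\ldots,\lam_K)\in\mathbb R^{Kr}$, the objective of \citet{du2024} is
\[
\ell_{lasso}(\Lam)=\sum_{i=1}^K\ell_i(\lam_i)+\eta_nP(\Lam),
\qquad
P(\Lam)=\sum_{\{i,i'\}\in\mathcal E}\|\lam_i-\lam_{i'}\|.
\]
Let $\widehat\Lam=(\widehat\lam_1,\ldots,\widehat\lam_K)$ be its minimizer, and put $\Lamstar=(\lamstar,\ldots,\lamstar)$. The event $\{\widehat\Lam=\Lamstar\}$ is understood to include the existence and uniqueness of both minimizers.

The first two assumptions are those of \citet{du2024}.

\begin{assumption}\label{a:conn}
The network is connected.
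\end{assumption}

\begin{assumption}\label{a:var}
The covariance matrix of $\bm g(\bm X;\bm\theta_0)$ exists and is positive definite.
\end{assumption}

These say nothing about $\bm g(\cdot\,;\bm\theta)$ when $\bm\theta\ne\bm\theta_0$. The proof of \citet{du2024} takes for granted that $\lamstar$ is well defined and that the local sample means at $\bm\theta$ are asymptotically normal. For $\bm\theta$ near $\bm\theta_0$, it also uses that these means are uniformly $O_p(\sqrt{\log K/n})$ and that $R=O_p(1)$. We use the following explicit conditions instead, one for each part of the theorem.

\begin{assumption}[for a fixed $\bm\theta$]\label{a:fixed}
$\E\|\bm g(\bm X;\bm\theta)\|<\infty$, and $\ell$ has a unique minimizer with probability tending to one.
\end{assumption}

\begin{assumption}[for a sequence $\bm\theta_n\to\bm\theta_0$]\label{a:local}
$\bm g(\bm X;\bm\theta_n)\to\bm g(\bm X;\bm\theta_0)$ in probability, $\E\|\bm g(\bm X;\bm\theta_n)\|^2=O(1)$, and $\|\E\bm g(\bm X;\bm\theta_n)\|=O(\|\bm\theta_n-\bm\theta_0\|)$.
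\end{assumption}

The second part of Assumption \ref{a:fixed} only says that $\lamstar$ is defined. It follows from the standing condition of \citet{du2024} that $\bm 0$ is interior to the convex hull of the $\bm g_{ij}$, since $\ell$ is then strictly convex on a bounded open domain and tends to infinity at its boundary. Assumption \ref{a:local} holds under the usual smoothness conditions of \citet{qin1994}, in which $\|\partial\bm g/\partial\bm\theta\|$ and $\|\bm g\|^3$ have an integrable bound near $\bm\theta_0$. It also holds for the quantile estimating function when the density is bounded near the quantile. At $\bm\theta_0$ itself, both assumptions follow from Assumption \ref{a:var} (for Assumption \ref{a:fixed}, see Lemma \ref{lem:pooled}).

\begin{theorem}\label{thm:equal}
Let Assumptions \ref{a:conn} and \ref{a:var} hold. Then $\Pr(\widehat\Lam=\Lamstar)\to1$ in each of the following cases.
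\begin{enumerate}
\item[(a)] $\bm\theta$ is fixed, Assumption \ref{a:fixed} holds, and $\eta_n/N^2\to\infty$. If also $\E\|\bm g(\bm X;\bm\theta)\|^2<\infty$, then $\eta_n/N^{3/2}\to\infty$ is enough.
\item[(b)] $\bm\theta=\bm\theta_n$ with $\|\bm\theta_n-\bm\theta_0\|=O(N^{-1/2})$, Assumption \ref{a:local} holds, and $\eta_n/(K\sqrt n)\to\infty$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:wilks}
Let Assumptions \ref{a:conn} and \ref{a:var} hold, and let $\eta_n/(K\sqrt n)\to\infty$. Then, at $\bm\theta=\bm\theta_0$,
\[
-\sum_{i=1}^K\ell_i(\widehat\lam_i)\overset{d}{\longrightarrow}\chi^2_r .
\]
\end{theorem}

Each of the two rates of \citet{du2024} implies $\eta_n/(K\sqrt n)\to\infty$, so both are covered. Theorem \ref{thm:equal} comes from the next lemma, which holds for every dataset and every $\bm\theta$. Put
\[
\bm S_i=\sum_{j=1}^n\bm g_{ij},
\qquad
G=\Big(\sum_{i,j}\|\bm g_{ij}\|^2\Big)^{1/2}.
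\]

\begin{lemma}\label{lem:key}
Suppose that the network is connected and $\ell$ has a unique minimizer. Then $\Lamstar$ is the unique minimizer of $\ell_{lasso}$ on $\mathbb R^{Kr}$ whenever
\begin{equation}\label{eq:criterion}
\eta_n>2\sum_{i=1}^K\|\bm S_i\|+2G\min(N,1+R).
\end{equation}
\end{lemma}

For part (b) we also need the pooled statistic to be bounded in probability. This fact does not involve the network, and at $\bm\theta_0$ it is due to \citet{owen1990}. We give a direct proof that allows $\bm\theta_n$ to move.

\begin{lemma}\label{lem:pooled}
Let $\bm\theta=\bm\theta_n$ with $\|\bm\theta_n-\bm\theta_0\|=O(N^{-1/2})$, and let Assumptions \ref{a:var} and \ref{a:local} hold. Then $\ell$ has a unique minimizer with probability tending to one, and $R=O_p(1)$.
\end{lemma}

The last result is not used in the other proofs. It shows that neither part of Theorem \ref{thm:equal} holds under Assumptions \ref{a:conn} and \ref{a:var} alone, even when $\lamstar$ is well defined.

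\begin{proposition}\label{prop:example}
There is a model with $K=2$, $r=p=1$ and $\theta_0=0$ that satisfies Assumptions \ref{a:conn} and \ref{a:var} and has the following property. For $\theta=1$, and also for $\theta=N^{-1/2}$, the function $\ell$ has a unique minimizer with probability tending to one, but $\limsup\Pr(\widehat\Lam=\Lamstar)\le3/4$ when $\eta_n=N^3$.
\end{proposition}

\section{Discussion}\label{sec:disc}

Criterion \eqref{eq:criterion} reduces exact consensus to the sizes of the local sums, the pooled sum of squares and the pooled statistic. None of these depends on the edges of the network. Assumptions \ref{a:fixed} and \ref{a:local} serve only to define $\lamstar$ and to bound these three quantities, and we do not claim that they are the weakest possible. For instance, suppose one takes as given the orders $\max_i\|\bm S_i\|=O_p(\sqrt{n\log K})$ and $R=O_p(1)$ used by \citet{du2024}. With bounded second moments, \eqref{eq:criterion} then returns their rate $K\sqrt{n\log K}$ at once. The logarithm disappears in Theorem \ref{thm:equal} because we need only the sum of the $\|\bm S_i\|$, which is controlled by its expectation.

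The proof of \citet{du2024} compares $\Lamstar$ with the points satisfying $1+\lam_i^\top\bm g_{ij}\ge1/N$ for all $i,j$. That set contains $\Lamstar$ by \eqref{eq:identities} below, so our conclusion on $\mathbb R^{Kr}$ includes theirs. The convergence of their two algorithms for computing $\widehat\Lam$ is a separate question, which we do not treat.

\appendix
\section{Proof of the main results}

Both lemmas use the following inequality. For $m\ge1$ and $0<x\le m$,
\begin{equation}\label{eq:log}
x-1-\log x=\int_1^x\frac{t-1}{t}\,dt\ge\frac{(x-1)^2}{2m}.
\end{equation}
We also record one moment bound. In the setting of Lemma \ref{lem:pooled}, let $\bm T$ be the sum of the $\bm g_{ij}$ over a fixed set of $k\le N$ index pairs. By independence,
\begin{equation}\label{eq:moment}
\E\|\bm T\|^2\le k\E\|\bm g_{11}\|^2+k^2\|\E\bm g_{11}\|^2=O(k+k^2/N)=O(k).
\end{equation}

\subsection{Proof of Theorem \ref{thm:equal}}

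By Assumption \ref{a:fixed} in case (a) and Lemma \ref{lem:pooled} in case (b), $\ell$ has a unique minimizer with probability tending to one. By Lemma \ref{lem:key}, it remains to show that the right side of \eqref{eq:criterion} is $o_p(\eta_n)$.

(a) Both $\sum_i\|\bm S_i\|$ and $G$ are at most $\sum_{i,j}\|\bm g_{ij}\|$, which is $O_p(N)$ by Markov's inequality. So the right side is $O_p(N^2)$. With a finite second moment, $G=O_p(\sqrt N)$ and the right side is $O_p(N^{3/2})$.

(b) By \eqref{eq:moment}, $\E\sum_i\|\bm S_i\|=K\E\|\bm S_1\|=O(K\sqrt n)$. Moreover $\E G^2=O(N)$, and $R=O_p(1)$ by Lemma \ref{lem:pooled}. So the right side is $O_p(K\sqrt n+\sqrt N)=O_p(K\sqrt n)$. \qed

\subsection{Proof of Theorem \ref{thm:wilks}}

Theorem \ref{thm:equal}(b) with $\bm\theta_n=\bm\theta_0$ shows that the statistic equals $R$ with probability tending to one. Theorem 1 of \citet{owen1990}, in its dual form, says that
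\[
\sup_{\lam}\,2\sum_{k=1}^N\log(1+\lam^\top\bm Y_k)\overset{d}{\longrightarrow}\chi^2_r
\]
when $\bm Y_1,\bm Y_2,\ldots$ are independent and identically distributed in $\mathbb R^r$ with mean zero and a finite positive definite covariance matrix. Applied to the $\bm g_{ij}$, it gives the result. \qed

\subsection{Proof of Lemma \ref{lem:key}}

Define
\[
w_{ij}=\frac1{1+\bm g_{ij}^\top\lamstar}>0,
\qquad
\bm b_i=\sum_{j=1}^nw_{ij}\bm g_{ij}=-\tfrac12\nabla\ell_i(\lamstar).
\]
The set on which $\ell$ is finite is open, so $\nabla\ell(\lamstar)=\bm0$. Since $1-w_{ij}=w_{ij}\bm g_{ij}^\top\lamstar$, this gives
\begin{equation}\label{eq:identities}
\sum_i\bm b_i=\bm0,\qquad\sum_{i,j}w_{ij}=N.
\end{equation}

Let $D=\{\sum_{i,j}(w_{ij}-1)^2\}^{1/2}$. By \eqref{eq:identities}, $D^2=\sum_{i,j}w_{ij}^2-N\le N^2$. Also $w_{ij}\le1+D$, so \eqref{eq:identities} and \eqref{eq:log} give
\[
R=-2\sum_{i,j}\log w_{ij}=2\sum_{i,j}(w_{ij}-1-\log w_{ij})\ge\frac{D^2}{1+D}\ge D-1.
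\]
Thus $D\le\min(N,1+R)$. Writing $\bm b_i=\bm S_i+\sum_j(w_{ij}-1)\bm g_{ij}$, we obtain from the Cauchy--Schwarz inequality and \eqref{eq:criterion} that
\begin{equation}\label{eq:gradient}
\sum_i\|\bm b_i\|\le\sum_i\|\bm S_i\|+GD<\eta_n/2.
\end{equation}

Now take any $\Lam\in\mathbb R^{Kr}$. Summing along a simple path from node $1$ to node $i$ shows that $\|\lam_i-\lam_1\|\le P(\Lam)$. Each $\ell_i$ lies above its tangent plane at $\lamstar$, and $\sum_i\bm b_i=\bm0$. Hence
\begin{align*}
\ell_{lasso}(\Lam)-\ell_{lasso}(\Lamstar)
&\ge\eta_nP(\Lam)-2\sum_i\bm b_i^\top(\lam_i-\lamstar)\\
&=\eta_nP(\Lam)-2\sum_i\bm b_i^\top(\lam_i-\lam_1)
\ \ge\ \Big(\eta_n-2\sum_i\|\bm b_i\|\Big)P(\Lam).
\end{align*}
By \eqref{eq:gradient}, this is positive if $P(\Lam)>0$. If $P(\Lam)=0$, all the $\lam_i$ are equal and $\ell_{lasso}(\Lam)=\ell(\lam_1)$, which exceeds $\ell(\lamstar)$ unless $\Lam=\Lamstar$. \qed

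\subsection{Proof of Lemma \ref{lem:pooled}}

We use truncation and the standard device of confining the minimizer of a convex function to a ball; see, for example, \citet{hjort1993}.

Let $\bm F(\bm x)=\bm x\bm x^\top 1\{\|\bm x\|\le M\}$. By Assumption \ref{a:var}, we can fix $M,c>0$ such that $\E\bm F(\bm g(\bm X;\bm\theta_0))\succ2c\mathbf I_r$ and $\Pr(\|\bm g(\bm X;\bm\theta_0)\|=M)=0$. The map $\bm F$ is bounded, and it is continuous off the sphere of radius $M$. By Assumption \ref{a:local}, the mean of $\mathbf V=N^{-1}\sum_{i,j}\bm F(\bm g_{ij})$ therefore tends to $\E\bm F(\bm g(\bm X;\bm\theta_0))$. The entries of $\mathbf V$ have variance at most $M^4/N$, so $\mathbf V\succeq2c\mathbf I_r$ with probability tending to one. We work on this event.

Let $\bm S=\sum_i\bm S_i$, which is $O_p(\sqrt N)$ by \eqref{eq:moment}. We have $\log(1+u)\le u$ for all $u$, and $\log(1+u)\le u-u^2/4$ for $|u|\le1$ by \eqref{eq:log}. For $\|\lam\|\le1/M$, apply the second bound to the terms with $\|\bm g_{ij}\|\le M$ and the first to the others. This gives
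\[
\ell(\lam)\ge\frac N2\lam^\top\mathbf V\lam-2\lam^\top\bm S
\ge cN\|\lam\|^2-2\|\bm S\|\,\|\lam\|
\ge-\frac{\|\bm S\|^2}{cN}.
\]
With probability tending to one, $2\|\bm S\|<cN/M$. Then $\ell>0=\ell(\bm0)$ on the sphere $\|\lam\|=1/M$, and by convexity also outside it. So the lower semicontinuous function $\ell$ attains its minimum inside the sphere, and $0\le R\le\|\bm S\|^2/(cN)=O_p(1)$. Since $\mathbf V\succ\bm0$, the $\bm g_{ij}$ span $\mathbb R^r$. Hence $\ell$ is strictly convex where it is finite, and the minimizer is unique. \qed

\subsection{Proof of Proposition \ref{prop:example}}

Join the two nodes by an edge. Let $\bm X=(Z,Y)$ have independent components, with $Z$ uniform on $[-1,1]$, $Y$ symmetric, and $\Pr(|Y|>t)=t^{-1/4}$ for $t\ge1$. Take $g(\bm X;\theta)=Z+\theta Y$. Assumptions \ref{a:conn} and \ref{a:var} hold with $\theta_0=0$.

Let $a=\max_{i,j}g_{ij}$ and $a'=-\min_{i,j}g_{ij}$. For either choice of $\theta$,
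\[
N\Pr(g_{11}>2N^3)\ge N\Pr(Y>3N^{7/2})\to\infty .
\]
By this and symmetry, $\min(a,a')>2N^3$ with probability tending to one. On that event, $\ell$ has a unique minimizer $\widehat\lambda^*\in(-1/a,1/a')$, and $h(x)=x/(1+\widehat\lambda^*x)$ satisfies
\[
h(a)>\frac1{1/a+1/a'}>N^3,\qquad h(-a')<0 .
\]
Put $b_1=\sum_jh(g_{1j})=-\ell_1'(\widehat\lambda^*)/2$. If $\Lamstar$ minimizes $\ell_{lasso}$, then varying $\lambda_1$ alone shows that $|b_1|\le\eta_n/2=N^3/2$.

Condition on the unordered values $g_{ij}$, which are almost surely distinct. This fixes $a$, $a'$ and $h$, and all allocations of $n$ values to each node are equally likely. In a fraction $n/(2n-1)>1/2$ of them, $a$ and $-a'$ lie on different nodes. Exchanging these two values groups such allocations into pairs, and it changes $b_1$ by more than $N^3$. At most one allocation in each pair can therefore have $|b_1|\le N^3/2$. Hence $\Pr(\widehat\Lam=\Lamstar)\le3/4+o(1)$. \qed

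\end{document}
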